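\documentclass[letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\osc}{osc}

\title{Nearly Proportional Agreement in Product Societies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A society is $(k,m)$-agreeable if among any $m$ voters some $k$ approve a common platform. How many voters must then agree when two issues are decided at once? For large societies on a plane, a cylinder or a torus, Mazur, Sondjaja, Wright and Yarnall guaranteed a proportion of about $(k/m)^2$. We guarantee $(k-O(\log m\log k))/m$ for societies of any size, and we prove an analogous bound for any number of issues. No guarantee can exceed $k/m$. For fixed $\varepsilon>0$ and large $k$, we also show that an error term of order $\log m\sqrt{\log k}$ is necessary when $m/k$ exceeds an absolute constant and $\log m\le k^{1-\varepsilon}$, and that one of order $k$ is necessary when $\log m\ge k^{1+\varepsilon}$.
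\end{abstract}

\maketitle

\section{Introduction.}

Two articles in the \textsc{Monthly} showed that local agreement on a single issue forces global agreement. Suppose that among any $m$ voters, some $k$ approve a common platform. Berg, Norine, Su, Thomas and Wollan \cite{Berg} proved that if the platforms lie on a line, then a proportion of roughly $k/m$ of all voters agree. Hardin \cite{Hardin} did the same for a circle. Mazur, Sondjaja, Wright and Yarnall \cite{MSWY} then studied \emph{product societies}, which decide two issues together.

For example, a hiking club may have to pick both the date and the length of its annual trip. Suppose that among any $3k$ members, some $k$ can travel together. The method of \cite{MSWY} finds a date that suits about a third of the club, and then a length that suits about a third of those members. This satisfies a ninth of the club. Must we really pay for each issue separately?

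When $k$ is large, the second issue turns out to be almost free, and nearly a third of the club can go. We prove that on a plane, a cylinder or a torus, some platform is approved by a proportion of at least
\[ \frac{k-O(\log m\,\log k)}{m} \]
of the voters. This improves the bound of \cite{MSWY} whenever $k$ and $m-k$ both exceed a constant times $\log m\log k$. The main term $k/m$ is best possible. Unlike on a line or a circle, the error term cannot be replaced by a constant, and over a wide range of $k$ and $m$ we determine it up to a factor $O(\sqrt{\log k})$.

Section~\ref{sec:prelim} collects definitions and earlier results. Section~\ref{sec:main} proves the new bound for any number of issues. Section~\ref{sec:low} builds societies with low agreement and shows that a constant fraction of $k/m$ can be lost when $\log m\ge k^{1+\varepsilon}$. Section~\ref{sec:error} uses the same construction to bound the error term from below.

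\section{Preliminaries.}\label{sec:prelim}

A \emph{$d$-fold product society} $S$ has a spectrum $X_1\times\dots\times X_d$ of \emph{platforms}, where each $X_i$ is a line or a circle. Each of its $|S|$ voters approves a product of nonempty closed intervals or arcs. For $d=2$ the society is called a \emph{$2$-box}, \emph{cylindrical} or \emph{toroidal} society when zero, one or two factors are circles. The \emph{agreement number} $a(S)$ is the largest number of voters who approve one platform, and $a(S)/|S|$ is the \emph{agreement proportion}. For $2\le k\le m\le|S|$, the society is \emph{$(k,m)$-agreeable} if every set of $m$ voters has agreement number at least $k$. We write $\log$ for the logarithm to base $2$, and $[t]=\{1,\dots,t\}$.

The guaranteed proportion is $(k-1)/(m-1)$ on a line \cite{Berg} and $(k-1)/m$ on a circle \cite{Hardin}. The main theorem of \cite{MSWY} multiplies such guarantees, with the following outcome.

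\begin{theorem}[Product Society Theorem \cite{MSWY}]\label{thm:old}
A $(k,m)$-agreeable society with at least $m^2/(k-1)$ voters has agreement proportion at least $\frac{(k-1)^2}{(m-1)^2}$, $\frac{(k-1)^2}{m(m-1)}$ or $\frac{(k-1)^2}{m^2}$ if it is $2$-box, cylindrical or toroidal, respectively.
\end{theorem}

More is known for $2$-box societies. If $m\le2k-2$, then $a(S)\ge|S|-m+k$, which is sharp \cite{Berg}. Other cases are treated in \cite{ALZ} and, through piercing numbers, in \cite{KS,SZ}. When $k/m$ is very small, the strongest earlier bound we know comes from a recent theorem of Zerbib.

\begin{theorem}[Zerbib {\cite[Theorem 2]{Zerbib}}]\label{thm:zerbib}
There is a constant $A$ such that every $2$-box society $S$ contains at least $|S|/(A\,a(S))$ voters with pairwise disjoint approval sets.
\end{theorem}

In a $(k,m)$-agreeable society, $k-1$ such groups removed in succession contain fewer than $m$ voters in all. If $|S|\ge2m$, it follows that $a(S)/|S|\ge(k-1)/(2Am)$. This has the right order of magnitude, but the best value of $A$ reported in \cite{Zerbib} is $2^{18}$.

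Our constructions use one result from discrepancy theory. The first assertion is due to Nikolov \cite[Theorem 1]{Nikolov}. The second follows from it by the rounding theorem of Lov\'asz, Spencer and Vesztergombi \cite{LSV}.

\begin{theorem}\label{thm:nikolov}
Any $N\ge2$ points in the plane can be given signs $\pm1$ whose sum over every axis-parallel rectangle is $O(\log^{3/2}N)$ in absolute value. Any real numbers attached to the points can each be replaced by its floor or ceiling so that the sum over every such rectangle changes by $O(\log^{3/2}N)$.
\end{theorem}

\section{Agreement Proportions in Product Societies.}\label{sec:main}

Our plan is to find $m$ voters among whom no platform is much more popular than it is in the whole society. In this section, implied constants depend only on $d$.

\subsection{A bound for the agreement proportion.}
Only the order of the endpoints matters. So in a society of $n$ voters we may take each factor of the spectrum to be a cycle $\{0,\dots,M-1\}$, for any $M\ge4n$ we like, and each approval set to be a product of arcs of consecutive positions.

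We first split the voters into small clusters. The device is an interval tree with many branches, familiar from rectangle packing \cite{BDMR}.

\begin{lemma}\label{lem:clusters}
Let $S$ be a $d$-fold product society of $n$ voters, let $k\ge2$, and let $T=\lceil\log(4n)/\log k\rceil$. After discarding at most $n/k$ voters, we can partition the rest into clusters of size at most $2k^da(S)$ so that each platform is approved by voters from at most $(T+1)^{d-1}$ clusters.
\end{lemma}

\begin{proof}
Take $M=k^T$. The whole cycle is the \emph{gap} of level $0$. For $1\le t\le T$, a gap of level $t$ is a maximal run of positions not divisible by $k^{T-t+1}$. Given an arc, take the least $t$ for which it contains a multiple of $k^{T-t}$, and assign it to the gap of level $t$ that contains it. The arcs assigned to one gap are pierced by $k$ positions, and each position lies in at most $T+1$ gaps.

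Put two voters in the same class if they are assigned the same gaps in the first $d-1$ coordinates. Each platform is approved by voters from at most $(T+1)^{d-1}$ classes. Within a class, each position of the last coordinate lies in at most $b=k^{d-1}a(S)$ of the arcs in that coordinate. List these arcs in order of their starting points, mark the starting point of every $(kb)$th arc, and discard the voters whose arcs contain a mark. This discards at most a $1/k$ fraction of the class.

The remaining voters of the class whose arcs lie between two cyclically consecutive marks form a cluster, and a class without marks is a single cluster. Clusters have size at most $2kb$, and different clusters of one class approve no common platform.
\end{proof}

For a platform $p$, let $\mathbf 1_p$ be the indicator vector of the voters who approve it. The next lemma, and the random walk that uses it, follow the approach of Bansal and Garg to Tusn\'ady's problem \cite{BG}, which builds on \cite{LM}.

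\begin{lemma}\label{lem:subspace}
Let $U$ be a set of at most $s$ voters, where $s\ge2$. There is a subspace $H\subseteq\R^U$ of dimension at most $|U|/2$ such that, for every platform $p$, the restriction of $\mathbf 1_p$ to $U$ has squared distance $O(\log^{2d-2}s)$ from $H$.
\end{lemma}

\begin{proof}
The arc from $l$ to $r$ has indicator $1[l\le x]-1[r<x]+1[l>r]$ at position $x$. As a function of the voter, each term is the indicator of an initial segment of an ordering of $U$ that does not depend on $x$. Hence $\mathbf 1_p$ is a signed sum of $3^d$ indicators, each of an intersection of initial segments of $d$ fixed orderings.

Fix one of these $3^d$ tuples of orderings, and let $\ell=\lceil\log s\rceil+1$. A \emph{block} is an intersection of dyadic intervals, one from each of the first $d-1$ orderings. Every voter lies in at most $\ell^{d-1}$ blocks, and an intersection of initial segments of these orderings is a disjoint union of at most $\ell^{d-1}$ blocks. Cut each block, along the last ordering, into consecutive groups of $g=2\cdot3^d\ell^{d-1}$ voters and a smaller remainder.

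Over all tuples there are at most $|U|/2$ groups. Let $H$ be the span of their indicators. Each of the $3^d$ intersections is a disjoint union of groups and at most $g\ell^{d-1}$ further voters, which gives the bound.
\end{proof}

We can now prove our main theorem.

\begin{theorem}\label{thm:main}
For each $d\ge2$ there is a constant $C_d$ such that every $(k,m)$-agreeable $d$-fold product society $S$ satisfies
\[ \frac{a(S)}{|S|}\ge\frac{k-C_d(\log m\,\log k)^{d/2}}{m}. \]
In particular, $2$-box, cylindrical and toroidal societies have agreement proportion at least $(k-C_2\log m\log k)/m$.
\end{theorem}

\begin{proof}
Write $n=|S|$, $a=a(S)$ and $\mu=ma/n$. We must bound $k-\mu$ from above. We may assume $k\ge4$ and $\log m\le k$, since otherwise the bound is trivial for $C_d\ge4$.

We first shrink the society. While $\mu<k$ and $n>mk^2$, pass to a random set of $\lceil n/2\rceil$ voters, which is still $(k,m)$-agreeable. By Hoeffding's inequality and a union bound over $(4n)^d$ platforms, some choice increases $\mu$ by at most
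\[ O\Bigl(\frac mn\sqrt{a\log n}\Bigr)=O\Bigl(\sqrt{km\log n/n}\Bigr). \]
These increases sum to $O(\sqrt{\log(mk^2)/k})=O(1)$. So we may assume that $n\le mk^2$ and $\mu<k$, whence $a\le k^3$. Put $x=(1+4/k)m/n$. If $x\ge1$, then $a\ge k$ gives $\mu\ge k-4$. Assume therefore that $x<1$.

Apply Lemma~\ref{lem:clusters}. Here $T+1=O(\log m/\log k)$, and clusters have size at most $2k^{d+3}$. Give each remaining voter $v$ a value $X_v$, initially $x$, and call $v$ \emph{active} while $0<X_v<1$. Apply Lemma~\ref{lem:subspace} to the active voters of each cluster, and let $H$ be the direct sum of the resulting subspaces. Move the active coordinates by a standard Brownian motion in the orthogonal complement of $H$. Whenever a coordinate reaches $0$ or $1$, freeze it and recompute $H$. At time $\tau=2\ln k$, let
\[ U=\{v:X_v\ge1-1/k\}. \]

Let $\Phi=\sum_vX_v(1-X_v)$. If $q$ voters are active, then $\Phi\le q/4$ and the motion has dimension at least $q/2$. So the drift of $\Phi$ is at most $-2\Phi$, and at time $\tau$ we have $\E\Phi\le ne^{-2\tau}\le m/k^2$. Since $X_v\le kX_v(1-X_v)$ for $v\notin U$,
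\[ \E|U|\ge\E\sum_vX_v-k\,\E\Phi\ge\Bigl(1+\frac4k\Bigr)\Bigl(1-\frac1k\Bigr)m-\frac mk\ge m+\frac mk. \]
As $|U|\le mk^2$, it follows that $|U|\ge m$ with probability at least $k^{-3}$.

For each platform $p$, the process $\langle\mathbf 1_p,X\rangle$ is a continuous martingale whose initial value is at most $xa\le\mu+4$. Its quadratic variation grows at a rate equal to the squared distance from the active part of $\mathbf 1_p$ to $H$. By the two lemmas, the total variation up to time $\tau$ in this quadratic sense is
\[ O\bigl(\tau(T+1)^{d-1}\log^{2d-2}k\bigr)=O(\log^{d-1}m\,\log^dk). \]
There are $m^{O(1)}$ platforms. By the exponential martingale inequality, with probability greater than $1-k^{-3}$ all of them satisfy
\[ \langle\mathbf 1_p,X\rangle\le\mu+O\bigl((\log m\,\log k)^{d/2}\bigr) \]
at time $\tau$. Fix an outcome in which this holds and $|U|\ge m$. Some $k$ voters of $U$ approve a common platform $p$, and then $\langle\mathbf 1_p,X\rangle\ge k-1$.
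\end{proof}

\subsection{Comparing bounds.}
No guarantee can exceed $k/m$, as we see from $k$ identical voters together with $m-k$ voters who agree with nobody. Each bound in Theorem~\ref{thm:old} is at most $k^2/m^2$, which corresponds to an error term of $k(m-k)/m$. Thus Theorem~\ref{thm:main} is stronger once $\min(k,m-k)>2C_2\log m\log k$. When $\log m=o(k/\log k)$, it also replaces the factor $1/(2A)$ obtained from Theorem~\ref{thm:zerbib} by $1-o(1)$. When $k$ or $m-k$ is small, and for $2$-box societies with $m\le2k-2$, the earlier bounds remain better.

Standard sampling tools give weaker error terms over most of this range. For $d=2$, a uniformly random set of $m$ voters gives $O(\sqrt{k\log m})$, and the method of \cite{BG} without clusters gives $O(\log^2m)$. If $\log m=\sqrt k$, for instance, these are of order $k^{3/4}$ and $k$, while ours is of order $\sqrt k\log k$.

\section{Societies with Low Agreement.}\label{sec:low}

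We now ask how much of the error term is needed. All our examples are $2$-box societies, so they can also be drawn on a cylinder or a torus. From here on, implied constants are absolute.

\subsection{Patterns.}
A \emph{pattern} is a finite family of rectangles in a finite array of cells, each rectangle being an interval of columns times an interval of rows. Rows and columns are both called \emph{lines}. A \emph{selection} $z$ gives each rectangle a nonnegative integer multiplicity. Its size $|z|$ is the sum of the multiplicities, and its \emph{load} at a cell is the sum over the rectangles containing that cell. A pattern \emph{has weight $W$} if some nonnegative rational multiplicities with load at most $1$ everywhere sum to at least $W$.

\begin{lemma}\label{lem:society}
Let $D\ge0$. Suppose that a pattern has weight $W\ge1$ and that every selection with load at most $k-1$ everywhere has size at most $W(k-1-D)$. Then for every $m\ge20kW$ there are arbitrarily large $(k,m)$-agreeable $2$-box societies with agreement proportion at most $(k-D/5)/m$.
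\end{lemma}

\begin{proof}
Draw $t=\lfloor m/(2kW)\rfloor\ge m/(4kW)$ disjoint copies of the pattern in the plane, with cells as lattice points and rectangles as their convex hulls. Let $m'=m-1-\lfloor tW(k-1-D)\rfloor$, so that $m'>8k$.

Elsewhere, draw a square of perimeter $m'$. On its boundary take the $m'$ arcs $[i,i+k-3/2]$ with $i$ an integer, and replace each by its bounding box. The arcs are shorter than half a side, so boxes that share an interior point of the square also share a corner of it. Thus no point lies in more than $k-1$ boxes, and the boxes have weight $m'/(k-1)$. Each box contains $k-1$ of the $m'$ integer points of the boundary, so a selection of them with load at most $k-1$ has size at most $m'$.

In the whole drawing, a selection with load at most $k-1$ therefore has size at most $m-1$, while the weight is
\[ tW+\frac{m'}{k-1}\ge\frac{m-1+tWD}{k-1}\ge\frac mk\Bigl(1+\frac D{4k}\Bigr). \]
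Multiply the rational multiplicities by any large common denominator, and give each rectangle that many voters. The society is $(k,m)$-agreeable, and its agreement proportion is at most the reciprocal of the weight. Since $D\le k$, this is at most $(k-D/5)/m$.
\end{proof}

To bound selections inductively, we let the permitted load vary from line to line. A \emph{cover} of a selection is a function $c(x,y)=b+u(x)+v(y)$ that is at least the load at every cell, where $b$, $u$ and $v$ take nonnegative integer values. It is \emph{reduced} if $\min u=\min v=0$. Any sum of an integer column function and an integer row function that dominates the load can be written as a reduced cover. We say that a pattern in a $\Lambda\times\Lambda$ array has \emph{order} $\Lambda$, and that it has \emph{type $(\nu,\delta,\varphi,L)$} if every selection and cover satisfy
\begin{equation}\label{eq:type}
|z|\le\nu\,\avg_{x,y}\bigl[c+\delta\varphi(c)-L\bigr].
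\end{equation}

\emph{Prices of total $t$} are nonnegative numbers $\pi$ on the lines that sum to $t$ over the columns and to $t$ over the rows. We write $\pi(u,v)=\sum_x\pi(x)u(x)+\sum_y\pi(y)v(y)$.

\begin{lemma}\label{lem:tools}
\textup{(a)} For each integer $h\ge1$, an array can be surrounded by a \emph{frame} of $4h$ disjoint rectangles whose multiplicities sum to at most $4hb+\pi(u,v)$ under every reduced cover of the enlarged array. Here $\pi$ is a fixed system of integer prices of total $3h$, positive on the new lines.

\textup{(b)} Let $g$ be an integer. Suppose that \eqref{eq:type} holds when $x$ and $y$ are drawn independently in proportion to prices of total $\nu$, all positive multiples of $1/g$. Replacing each line of price $\pi$ by $g\pi$ copies gives a pattern of order $g\nu$ and type $(\nu,\delta,\varphi,L)$ with the same weight.
\end{lemma}

\begin{proof}
(a) Add sets $X_-,X_+$ of $h$ columns on either side of the old columns $X$, and likewise sets $Y_\pm$ on either side of the old rows $Y$. The frame is a pinwheel of strips:
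\[ (X_-\cup X)\times\{y\}\ \ (y\in Y_+),\qquad (X\cup X_+)\times\{y\}\ \ (y\in Y_-), \]
\[ \{x\}\times(Y\cup Y_+)\ \ (x\in X_+),\qquad \{x\}\times(Y_-\cup Y)\ \ (x\in X_-). \]
One of the first two groups meets a column where $u=0$, and both meet the first old column $x_0$. Together they contribute at most $2hb+hu(x_0)+\sum_{y\in Y_-\cup Y_+}v(y)$. The other two groups are symmetric.

(b) Given a cover of the new pattern, keep one random copy of each line, apply the hypothesis, and take expectations.
\end{proof}

\subsection{A doubling construction.}
Next we cross tall copies of a pattern with wide copies, in the spirit of the grid constructions of Pach and Tardos \cite{PT}. To prevent a selection from favoring either direction, we add five-cycles of rectangles \cite{Berg}, each with one long arm.

\begin{lemma}\label{lem:double}
Let $\gamma\in\{0,1\}$, and let $\varphi,\psi\ge0$ satisfy
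\begin{equation}\label{eq:split}
\varphi(c_1)+\varphi(c_2)\le\psi(c_1+c_2)-\gamma(c_1+c_2)+|c_1-c_2|
\end{equation}
for all integers $c_1,c_2\ge0$. Let $Q\ge250$ be an integer and put $\sigma=1+(236+3\gamma)/Q$. Suppose a pattern has order $\Lambda$, weight $W$ and type $(\nu,\delta,\varphi,L)$, where $Q\mid\nu$, $\nu\mid\Lambda$ and $1/Q\le\delta\le2/Q$. Then there is a pattern of order $\Lambda'$, weight $W'$ and type $(\nu',\sigma\delta,\psi,2L/\sigma)$, where $Q\mid\nu'$, $\nu'\mid\Lambda'$,
\[ 2Q\Lambda'\le(2Q\Lambda)^2\qquad\text{and}\qquad\frac{W'}{\nu'}-1=\frac1\sigma\Bigl(\frac W\nu-1+\frac\gamma Q\Bigr). \]
\end{lemma}

\begin{proof}
Put $r=\nu/Q$, $R=\Lambda r$ and $\nu'=\sigma\Lambda\nu=\Lambda\nu+(236+3\gamma)R$. Note that $Q\mid\nu'$.

\emph{The construction.} Take $\Lambda$ consecutive column bands. Band $i$ consists of $\Lambda$ \emph{core} columns $(i,x)$ followed by $12r$ extra columns. Form row bands in the same way. The $i$th \emph{tall copy} of the pattern uses the core columns of band $i$, with its $j$th row stretched over the whole of row band $j$. Symmetrically, the $j$th \emph{wide copy} uses the core rows of band $j$, with its $i$th column stretched over column band $i$.

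A \emph{pentagon} consists of five rectangles in a $3\times3$ array: the top row, the left and right columns, and the two dominoes in the bottom row. For each row band, place $4r$ pentagons to the left of all the column bands. Each has three new columns and three of the band's extra rows to itself. Extend its top rectangle to the right across all the column bands, and call this rectangle its \emph{arm}. Symmetrically, give each column band $4r$ pentagons below the row bands, with vertical arms. There are $8R$ pentagons in all. Finally, add a frame with $h=(54+\gamma)R$.

Halve the rational multiplicities in each copy, and give $1/2$ to each rectangle of a pentagon and $1$ to each rectangle of the frame. A cell where two bands cross meets at most one tall copy or vertical arm, and at most one wide copy or horizontal arm. So the load is at most $1$, and the new pattern has weight
\[ W'=\Lambda W+20R+4h=\nu'+\Lambda(W-\nu)+\gamma R, \]
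as required.

\emph{The pentagons.} Fix a selection with a reduced cover $c=b+u+v$. For a pentagon $P$, let $z_P$ be its total multiplicity and let $w_P$ be the sum of $u$ and $v$ over its six lines. If its arm is horizontal, with multiplicity $z_0$ and row $y_0$, put
\[ e_P=\max\bigl(\{b/2\},\ b/2+v(y_0)-z_0\bigr), \]
where $\{\cdot\}$ is the fractional part. Define $e_P$ symmetrically for a vertical arm. The five cells where two rectangles of $P$ meet give $2z_P\le5b+3w_P$. The two corners away from the arm give $z_P\le z_0+2b+2w_P$. Since $z_P$ and $w_P$ are integers, these imply
\begin{equation}\label{eq:pent}
z_P\le5b/2+3w_P-e_P.
\end{equation}
Let $e_j$ and $e'_i$ be the least values of $e_P$ in row band $j$ and in column band $i$.

\emph{The copies.} Let $a_{ij}$ be the maximum, over $x$, of the load of tall copy $i$ at its cell $(x,j)$ minus $u(i,x)$. Let $a'_{ij}$ be the maximum, over $y$, of the load of wide copy $j$ at its cell $(i,y)$ minus $v(j,y)$. The core cells give $a_{ij}+a'_{ij}\le b$. The cells where arms cross the copies give $a_{ij}\le b/2+e_j$ and $a'_{ij}\le b/2+e'_i$. Let $t_{ij}$ be an integer of $[a_{ij},b-a'_{ij}]$ nearest to $b/2$. Then $|t_{ij}-b/2|\le e_j+e'_i$, and
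\[ c_1=u(i,x)+t_{ij},\qquad c_2=v(j,y)+b-t_{ij} \]
are covers for tall copy $i$ and wide copy $j$. On core cells, $c_1+c_2=c\ge b$ and $|c_1-c_2|\le u+v+2e_j+2e'_i$. Sum \eqref{eq:type} over the copies, and use \eqref{eq:split} and $R\le\delta\Lambda\nu\le2R$. The copies contribute at most
\[ \Lambda\nu\avg\bigl[c+\delta\psi(c)-2L\bigr]-\gamma Rb+2R\avg[u+v]+4r\sum_je_j+4r\sum_ie'_i, \]
where the averages are over core cells.

\emph{The total.} Add \eqref{eq:pent} for all pentagons, which cancels the last two sums, and add the bound for the frame. The coefficient of $b$ becomes $\Lambda\nu-\gamma R+20R+4h=\nu'$. The terms linear in $u$ and $v$ form prices of total $\Lambda\nu+2R+72R+3h=\nu'$. These prices are positive multiples of $1/g$, where $g=Q\Lambda/\nu$.

When lines are drawn in proportion to their prices, each core line has probability at least $1/(\sigma\Lambda^2)$. Hence $\avg\psi(c)\le\sigma^2\,\E\psi(c)$, and so
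\[ |z|\le\nu'\,\E\bigl[c+\sigma\delta\psi(c)-2L/\sigma\bigr]. \]
Lemma~\ref{lem:tools}(b) finishes the proof, with $\Lambda'=g\nu'=\sigma Q\Lambda^2\le2Q\Lambda^2$.
\end{proof}

\subsection{A constant loss for very large $m$.}
For $k=2$, the examples of Ajwani, Gajjala, Raman and Ray \cite{AGRR} show that rectangles can lose a factor of nearly $5/2$ compared with intervals. One might hope that such losses fade as $k$ grows, whatever the value of $m$. Our first application of doubling shows that they do not.

\begin{theorem}\label{thm:constant}
There is a constant $\kappa>0$ with the following property. If $0<\varepsilon<1$, $k\ge k_0(\varepsilon)$ and $\log m\ge k^{1+\varepsilon}$, then there are arbitrarily large $(k,m)$-agreeable $2$-box societies with agreement proportion at most $(1-\kappa\varepsilon^2)k/m$.
\end{theorem}

\begin{proof}
Let $\varphi(c)=\psi(c)=c\log c$, with value $0$ at $c=0$. The binary entropy of $p$ is at least $2\min(p,1-p)$, so \eqref{eq:split} holds with $\gamma=1$. Put $J=\lceil(1+\varepsilon/2)\log k\rceil$ and $Q=\lceil10^4J/\varepsilon\rceil$, so that $\sigma^J\le1+\varepsilon/40$.

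The diagonal cells of a $Q\times Q$ array form a pattern of weight $Q$ and type $(Q,1/Q,\varphi,0)$. Apply Lemma~\ref{lem:double} $J$ times. The result has type $(\nu,\sigma^J/Q,\varphi,0)$ and weight $W=(1+\xi)\nu$, where $\sigma^{-J}J/Q\le\xi\le1$. The constant cover $k-1$ shows that a selection with load at most $k-1$ has size at most $\nu(k-1)(1+\sigma^J(\log k)/Q)$. Moreover,
\[ \xi-\frac{\sigma^J\log k}{Q}\ge\frac JQ\Bigl(\sigma^{-J}-\frac{\sigma^J}{1+\varepsilon/2}\Bigr)\ge\frac{\varepsilon J}{4Q}. \]
So that size is at most $W(k-1-D)$, where $D=(k-1)\varepsilon J/(8Q)=\Omega(\varepsilon^2k)$. Finally, $W\le(2Q^2)^{2^J}$ and $2^J\le2k^{1+\varepsilon/2}$. Thus $20kW\le m$ for large $k$, and Lemma~\ref{lem:society} applies.
\end{proof}

\section{The Size of the Error Term.}\label{sec:error}

For smaller $m$ we start the doubling from a pattern that already has a loss of order $\log^{3/2}k$. The pattern is built on a random point set.

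\subsection{A point set that is hard to balance.}
Let $n$ be a large integer, and put $r=n^2$, $\lambda=r4^n$ and $N=r\lambda$. For a set $P$ of points $p=(x_p,y_p)$ in $[\lambda]^2$ and a function $\zeta\colon P\to\Z$, let $F_\zeta(x,y)$ be the sum of $\zeta_p$ over the points with $x_p\le x$ and $y_p\le y$.

Wei \cite{Wei} recently proved that random points attain the bound of Theorem~\ref{thm:nikolov}. We need a version for sparse integer weights that tolerates a few bad lines. The oscillation potential in the last part of the proof is Wei's.

\begin{lemma}\label{lem:points}
For every sufficiently small $\theta>0$ and every $n\ge n_0(\theta)$, there is a set $P\subseteq[\lambda]^2$ with exactly $r$ points on each line and the following property. Suppose that $\zeta\colon P\to\Z$ and $e\colon[\lambda]\to[0,\infty)$ satisfy
\begin{enumerate}
\item[(i)] $|F_\zeta(x,y)|\le e(x)+e(y)$ for all $x,y$;
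\item[(ii)] for each $t$, the sums of $|\zeta_p|$ over column $t$ and over row $t$ are each at most $30\theta r+e(t)$;
\item[(iii)] $\|\zeta\|_1\ge\theta N$.
\end{enumerate}
Then the mean of $e$ is at least $\Delta=\theta^{1/2}n^{3/2}$.
\end{lemma}

\begin{proof}
Divide the columns into $r$ slabs of $4^n$ consecutive columns. For each row and each slab, independently place a point in that row at a random column of the slab. We name points by their row and slab. A point's column is given by $n$ random base-$4$ digits, and fixing a slab and the first $j$ digits defines a \emph{strip of depth $j$}. Each column receives exactly $r$ points with probability at least $(r^r\exp(-r)/r!)^\lambda\ge r^{-\lambda}$.

For each integer $i\ge1$ with $2^i\le62\theta r$, put
\[ \alpha=i+\lceil\log(1/\theta)\rceil,\qquad s=\Bigl\lceil\frac{\theta N}{4i^22^i}\Bigr\rceil,\qquad g=\min\bigl(2^i,2^{\lceil24\log\alpha\rceil}\bigr),\qquad M=2^i/g. \]
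Thus $\alpha$ is large when $\theta$ is small, and $\alpha=O(\log n)$. Call $(Y,\eta)$ \emph{admissible} if $Y$ is a set of $s$ points, $\eta\colon P\to\Z$ has $\|\eta\|_1\le32\theta N/M$, and $g/2\le|\eta_p|\le g$ on $Y$. There are $\exp(O(\alpha s))$ choices of $Y$. Since $32\theta N/M\le128i^2gs$, there are $\exp(O(\alpha^3gs))$ choices of $\eta$.

\smallskip
\emph{Claim.} With probability $1-\exp(-\Omega(\alpha^4s))$, every admissible pair has a depth $j$ such that
\begin{equation}\label{eq:claim}
\avg_x\max_y|F_\eta(x,y)|=\Omega\bigl(\sqrt g\,n^{3/2}/\alpha^8\bigr).
\end{equation}
Here $x$ is a uniform column in the depth-$j$ strip of a uniform point of $Y$, and $y$ ranges over the rows of the points of $Y$.

\smallskip
\emph{The claim implies the lemma.} From $r\ge2^i/(62\theta)$ we get $\lambda\ln r=O(\alpha^3s)$. So we can fix an outcome $P$ that has $r$ points in each column and satisfies the claim for every $i$.

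Suppose that $e$ has mean less than $\Delta$. Call row or column $t$ \emph{good} if $e(t)\le200\Delta$, and call $|\zeta_p|$ the mass of $p$. Since $\Delta=o(r)$, condition (ii) shows that each good line has mass at most $31\theta r$ and that $\|\zeta\|_1\le31\theta N$. The bad rows have total mass at most $30\theta N/200+\lambda\Delta\le\theta N/4$, as do the bad columns. By (iii), there is an $i$ such that the points on two good lines with $2^{i-1}\le|\zeta_p|<2^i$ have mass at least $\theta N/(4i^2)$. Then $2^i\le62\theta r$. Let $Y$ consist of $s$ of these points.

If $M=1$, put $\eta=\zeta$. Otherwise obtain $\eta$ by rounding the positive and negative parts of $\zeta/M$ separately, using Theorem~\ref{thm:nikolov}. In both cases $(Y,\eta)$ is admissible. A column contains at most $62\theta r/2^i$ points of $Y$, so each $x$ has probability at most $248i^2/\lambda$ in \eqref{eq:claim}. By (i), the left side of \eqref{eq:claim} is at most $448i^2\Delta$ if $M=1$, and is $O(\alpha^2n^{3/2})$ if $M>1$.

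If $M>1$, then $\sqrt g\ge\alpha^{12}$, a contradiction. If $M=1$, then $2^{i/2}=O(\alpha^8i^2\theta^{1/2})=O(i^{10}\theta^{1/2}\log^8(1/\theta))$. For small $\theta$ this fails for every $i$.

\smallskip
\emph{Proof of the claim: finding a balanced round.} Put $h=\lfloor n/(2\alpha^4)\rfloor$ and $\rho=\lfloor h/(g\alpha^4)\rfloor\ge\sqrt n$. Fix $Y$, and reveal the leading digits of its points in $\alpha^4$ rounds of $h$ digits each.

Consider a round that starts at depth $j$. In each strip of depth $j$, the points of $Y$ have distinct rows. Order them by row and cut them into \emph{chunks} of $4^h\rho$ consecutive points. At most $r4^{j+h}\rho\le s/2$ points are left over in all. At \emph{stage} $\tau\in\{0,\dots,h\}$, cut each chunk into \emph{runs} of $4^\tau\rho$ consecutive points. A \emph{tile} $(I,J)$ consists of a run $J$ and a strip $I$ of depth $j+\tau$ inside the strip of its chunk. The tile \emph{holds} the points of $J$ that lie in $I$. Every stage has the same number $K$ of tiles, and $s/2\le K\rho\le s$.

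Call the round \emph{balanced} if at each stage $\tau<h$ at most $K/8$ tiles hold fewer than $\rho/2$ points. Given the earlier rounds, the number of points held by $K/8$ specified tiles of one stage is a sum of independent indicators with mean $K\rho/8$. By Chernoff's bound, the round is unbalanced with probability at most $h2^K\exp(-K\rho/64)\le\exp(-s/200)$. Therefore, with probability $1-\exp(-\Omega(\alpha^4s))$, every $Y$ has a balanced round.

\smallskip
\emph{Proof of the claim: growth in a balanced round.} Fix an admissible pair and a round. Condition on the earlier rounds and on the positions of all points outside $Y$. For a strip $I$ of depth $j+\tau$, let $f_I(y)$ be the conditional expectation of $\avg_{x\in I}F_\eta(x,y)$, given the first $j+\tau$ digits of the points of $Y$. Let $\osc_Jf$ be the maximum minus the minimum of $f$ over the rows of $J$. Put $\Psi_\tau=\sum\osc_Jf_I$, summed over the tiles of stage $\tau$.

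Let $\bar f_I$ be the mean of the functions of the four substrips of $I$. Then
\[ \bar f_I(y)-f_I(y)=\sum_{p\in Y:\ x_p\in I,\ y_p\le y}\eta_p\xi_p, \]
where the $\xi_p$ are determined by the next digits and are independent and uniform on $\{\pm1/8,\pm3/8\}$. Let $J_1,\dots,J_4$ be consecutive runs that form a run $J$ of the next stage, and let $y_l^+$ and $y_l^-$ maximize and minimize $f_I$ on the rows of $J_l$. The oscillations on $J$ for the four substrips sum to at least
\[ 4\osc_J\bar f_I\ \ge\ \sum_{l=1}^4\bigl(\bar f_I(y_l^+)-\bar f_I(y_l^-)\bigr)+|D_{I,J}|,\qquad\text{where }D_{I,J}=\bar f_I(y_3^+)-\bar f_I(y_1^+). \]
Hence
\[ \Psi_{\tau+1}\ge\Psi_\tau+Z_\tau+\sum_{I,J}|D_{I,J}|, \]
where $Z_\tau$ is a combination of the $\eta_p\xi_p$ with coefficients in $\{0,\pm1\}$ known at stage $\tau$. Let $\Psi^*$ be defined like $\Psi_h$, but with the true averages $\avg_{x\in I}F_\eta(x,y)$. Evaluating at the old maximizers and minimizers gives $\Psi^*\ge\Psi_h+Z_h$, where $Z_h$ is conditionally a sum of at most $s$ independent terms of mean zero and size at most $g$.

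Given stage $\tau$, the $K/4$ variables $D_{I,J}$ depend on disjoint sets of points, so they are independent. Each point held by $(I,J_2)$ adds to $D_{I,J}$ a symmetric term of size at least $g/16$. If there are at least $\rho/2$ such points, the Erd\H{o}s--Littlewood--Offord inequality gives $|D_{I,J}|\ge\kappa_0g\sqrt\rho$ with probability at least $1/2$, for an absolute constant $\kappa_0>0$. A balanced round offers at least $K/8$ such trials at each stage. So the probability that the round is balanced and has fewer than $hK/32$ successes is $\exp(-\Omega(hK))$.

By Azuma's inequality and $s\le2K\rho$, the probability that $\sum_\tau Z_\tau<-\kappa_0g\sqrt\rho\,hK/64$ is also $\exp(-\Omega(hK))$. Since $hK\ge\alpha^4gs/2$, we can take a union bound over all admissible pairs and all rounds. With probability $1-\exp(-\Omega(\alpha^4s))$, every balanced round then has
\[ \Psi^*/K=\Omega(gh\sqrt\rho)=\Omega\bigl(\sqrt g\,n^{3/2}/\alpha^8\bigr). \]
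The chunks contain at least half of $Y$, so $\Psi^*/K$ is at most four times the left side of \eqref{eq:claim}. This proves the claim.
\end{proof}

\subsection{A starting pattern.}
We turn the points into translates of two adjacent rectangles. A ring of eight further families forces any nearly optimal selection to spread evenly over the rows and columns.

\begin{lemma}\label{lem:start}
There are an integer $\nu$ and a constant $\kappa_1>0$ with the following property. For every large real $\beta$, there are a number $L$ with $\kappa_1\log^{3/2}\beta\le L\le\log^{3/2}\beta$ and a pattern of order $\Lambda\le\beta$, with $\nu\mid\Lambda$, that has weight $(1-L/(2\beta))\nu$ and has type $(\nu,\delta,|c-\beta|,L)$ for every $\delta\in[2L/\beta,1/5]$.
\end{lemma}

\begin{proof}
Let $\theta$ be a small constant, and let $n$ be the largest integer with $2\theta N\le\beta$. Then $\beta\le10\theta N$. Take $P$ from Lemma~\ref{lem:points} and signs $\chi_p$ from Theorem~\ref{thm:nikolov}.

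\emph{The construction.} Put $\omega=1/(4\lambda)$, $A=[-2,0)\times[-2,2)$ and $B=[0,2)\times[-2,2)$. For each $p\in P$, include $A+\omega p$ if $\chi_p=-1$, and $B+\omega p$ if $\chi_p=1$. Around these lies a ring of eight rectangles:
\[ \mathrm{Top}=[-3,3)\times[2,3),\qquad\mathrm{Bottom}=[-3,3)\times[-3,-2), \]
\[ \mathrm{Left}=[-4,-2)\times[-1,1),\qquad\mathrm{Right}=[2,4)\times[-1,1), \]
and the four products of $[-4,-3)$ or $[3,4)$ with $[-3,-1)$ or $[1,3)$. Include $\lambda$ versions of each. In version $j\in[\lambda]$, move the two sides that touch its neighbors in the ring by $j\omega$, in the clockwise direction along the ring. Also move the inner sides of Bottom and Right by $j\omega$, and those of Top and Left by $j^+\omega$, in the positive coordinate direction. Here $j^+=j+1$, except that $\lambda^+=1$.

This gives ten families of rectangles. Cut $[-4,4)\times[-3,3)$ into an array at all coordinates $t\pm i\omega$ with $t\in\Z$ and $0\le i\le\lambda$. A line of the array has \emph{index} $i$ if its distance from the integers is $i\omega$. There are $O(1)$ lines of each index.

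\emph{The weight.} Give multiplicity $1/\lambda$ to each ring rectangle and $2/N$ to each translate of $A$ or $B$, for a total of $10$. Suppose instead that every $p$ contributed both translates, each with multiplicity $1/N$. Then the load would be at most $1$, because the two translates are disjoint and each of $j$, $j^+$, $x_p$ and $y_p$ is uniform on $[\lambda]$. By the choice of signs, the actual load differs from this by $O(n^{3/2}/N)$. So the pattern has weight $10-O(n^{3/2}/N)$.

\emph{Selections.} Take a selection $z$ and a cover $b+u+v$, not necessarily reduced. Let $w(i)$ be the sum of $u$ and $v$ over the lines of index $i$. For $i\in[\lambda]$ put
\[ e_0(i)=\max(10b-|z|,0)+w(i)+w(i-1)+w(\lambda-1)+w(\lambda), \]
and let $\bar e_0$ be the mean of these numbers. All rectangles of one family share a cell on lines of index $\lambda$. So each family has total multiplicity at most $b+w(\lambda)$, and hence $b+O(\min e_0)$.

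Where one family meets the next, the appropriate cell of index $i$ lies in the rectangles of the first whose side has moved by more than $i\omega$, and in those of the second whose side has moved by at most $i\omega$. So the selected number with displacement at most $i\omega$ cannot increase from the first family to the second, except by $O(w(i)+\min e_0)$. Going around the ring, the eight such counts all agree within this error. Let $G(i)$ be the number of selected versions of Bottom with $j\le i$, and put $g=G(\lambda)-G(\lambda-1)$. The selected versions of Top, or of Left, with $j^+\le i$ then number $G(i-1)+g+O(e_0(i))$.

Let $A_x(i)$ and $A_y(i)$ count the selected translates of $A$ with $x_p\le i$ and with $y_p\le i$, and define $B_x$ and $B_y$ likewise. Passing from Bottom to Top and from Left to Right gives, up to $O(e_0(i))$,
\[ G(i)\ \ge\ A_y(i),\,B_y(i)\ \ge\ G(i-1)+g\ \ge\ A_x(i)\ \ge\ B_x(i)\ \ge\ G(i). \]
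So all these quantities agree up to $O(e_0(i))$. Summing $G(i)-G(i-1)=g+O(e_0(i))$ over $i$ gives $g=b/\lambda+O(\bar e_0)$.

Let $\zeta_p$ be $\chi_p$ times the multiplicity of the rectangle of $p$. The loads at $(x\omega,-2+y\omega)$ and at $(x\omega,2+y\omega)$ are
\[ b+F_\zeta(x,y)+O(e_0(y))\qquad\text{and}\qquad b+F_\zeta(x,\lambda)-F_\zeta(x,y)+O(e_0(y)). \]
Both are at most $b+w(x)+w(y)$, and $F_\zeta(x,\lambda)=B_x(x)-A_x(x)=O(e_0(x))$. Hence $|F_\zeta(x,y)|=O(e_0(x)+e_0(y))$.

Suppose now that $|b-\beta|\le\beta/2$, so that $\theta N\le b\le15\theta N$. We have shown that conditions (i) and (ii) of Lemma~\ref{lem:points} hold with $e(i)$ a constant multiple of $e_0(i)+e_0(i-1)+\bar e_0$, where $e_0(0)=0$. Condition (iii) holds unless $\bar e_0=\Omega(\theta N)$. In either case $\bar e_0\ge L_0:=\kappa_2\theta^{1/2}n^{3/2}$, for an absolute constant $\kappa_2\in(0,1)$.

Let $\pi_0$ give each line the price $2/\lambda$, plus $1$ if its index is $\lambda-1$ or $\lambda$. Then $\bar e_0\le\max(10b-|z|,0)+\pi_0(u,v)$. Combining this with $|z|\le10b+10w(\lambda)$, we find for every cover that
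\[ |z|\le10b+11\pi_0(u,v)-L_0\,1\bigl[|b-\beta|\le\beta/2\bigr]. \]

\emph{The type.} Raise $11\pi_0$ to prices in $\Z/\lambda$ whose total is an absolute integer constant $h$. Add the frame of Lemma~\ref{lem:tools}(a) with parameter $20h$. For reduced covers, the coefficient of $b$ becomes $\nu=10+80h$ and the prices have total $61h$. Multiply the prices by $5/4$ and raise them to total $\nu$, keeping them multiples of $1/(4\lambda)$. With $L=L_0/\nu$, and with lines drawn in proportion to these prices,
\[ |z|\le\nu\Bigl(\E c-\tfrac15\E[u+v]-L\,1\bigl[|b-\beta|\le\beta/2\bigr]\Bigr). \]
If $|b-\beta|>\beta/2$, then $L\le\delta|b-\beta|\le\delta\,\E|c-\beta|+\frac15\E[u+v]$. So Lemma~\ref{lem:tools}(b) gives the stated type, with order $4\lambda\nu\le\beta$.

Finally, the weight is $\nu-O(n^{3/2}/N)$, while $\nu L/(2\beta)\ge\kappa_2\theta^{-1/2}n^{3/2}/(20N)$. A small enough absolute constant $\theta$ therefore gives the stated weight. The bounds on $L$ follow from $n\sim\frac12\log\beta$.
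\end{proof}

\subsection{A lower bound for the error term.}
Each doubling roughly doubles both the loss and the logarithm of the size of the pattern. This produces the factor $\log m$.

\begin{theorem}\label{thm:lower}
There are constants $C,\kappa>0$ with the following property. If $0<\varepsilon<1$, $k\ge k_0(\varepsilon)$, $m\ge Ck$ and $\log m\le k^{1-\varepsilon}$, then there are arbitrarily large $(k,m)$-agreeable $2$-box societies $S$ with
\[ \frac{a(S)}{|S|}\le\frac{k-\kappa\varepsilon^{3/2}\log m\,\sqrt{\log k}}{m}. \]
\end{theorem}

\begin{proof}
Let $J$ be the largest positive integer with $k^{4\cdot2^J}\le m$, or $0$ if there is none. Then $\log m/(8\log k)\le2^J\le k^{1-\varepsilon}$. Apply Lemma~\ref{lem:start} with $\beta=(k-1)/2^J\ge k^\varepsilon/2$, and put $C=20\nu$.

If $J\ge1$, put $Q=1000J$ and $\delta=1/Q$, which is allowed for large $k$. Replace the pattern by a $Q\times Q$ grid of copies, and repeat each line $Q$ times. This multiplies the order, the weight and $\nu$ by $Q^2$ and preserves \eqref{eq:type}. The functions $\varphi(c)=|c-t|$ and $\psi(c)=|c-2t|$ satisfy \eqref{eq:split} with $\gamma=0$ for every $t$, and $\sigma^J\le4/3$. So we may apply Lemma~\ref{lem:double} $J$ times.

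Whether or not $J=0$, we now have a pattern of some type $(\nu',\delta',|c-(k-1)|,L')$ with $L'\ge\frac34\,2^JL$, and of weight $W=(1-L/(2\beta))\nu'$. By the constant cover $k-1$, a selection with load at most $k-1$ has size at most
\[ \nu'(k-1)\Bigl(1-\frac{3L}{4\beta}\Bigr)\le W\Bigl(k-1-\frac{2^JL}{4}\Bigr). \]
If $J=0$, then $20kW\le Ck\le m$. If $J\ge1$, then $W\le(2Q^3k)^{2^J}\le\sqrt m$, and again $20kW\le m$. Lemma~\ref{lem:society} now applies with
\[ D=\frac{2^JL}{4}=\Omega\Bigl(\frac{\log m}{\log k}\,(\varepsilon\log k)^{3/2}\Bigr).\qedhere \]
\end{proof}

For $2$-box, cylindrical or toroidal societies, write the best guaranteed agreement proportion as $(k-D(k,m))/m$. For fixed $\varepsilon$ and throughout the range of Theorem~\ref{thm:lower}, we have shown that $D(k,m)$ lies between constant multiples of $\log m\sqrt{\log k}$ and $\log m\log k$. We have not closed the remaining gap, even when $m/k$ is a large constant.

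\begin{question}
When $m/k$ is a large constant, is $D(k,m)$ of order $\log^{3/2}k$, of order $\log^2k$, or in between?
\end{question}

\end{document}
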